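\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fbar}{\overline f_{D,\lambda}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Distributed Learning with Dependent Samples:\\ Exact Rates and the Maximal Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, the worst-case error of optimally regularized distributed kernel ridge regression (DKRR) for strong mixing sequences, for every sample size $N$ and every number $m$ of equally loaded machines. The result covers all regularity exponents $1/2\le r\le1$, all capacity exponents $0<s\le1$, and finitely dependent, geometrically mixing and summable algebraically mixing samples. It gives a necessary and sufficient condition on $m$ for DKRR to be minimax optimal. For mixing coefficients $O(j^{-\gamma_1})$ with $\gamma_1>2$, the minimax rate is $N^{-r/(2r+\bar s)}$, where $\bar s=s+(1-s)/\gamma_1$, and DKRR attains it if and only if $m=O(N^{(2r+s-1)/(4r+2\bar s)})$. This removes the condition $2r+s\ge2$ and the factor $N^\varepsilon$ from the theorem of Sun and Lin and admits polynomially more machines. Dependence between adjacent samples alone already halves the exponent of $m$ known for independent data.
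\end{abstract}

\begin{IEEEkeywords}
Distributed learning, strong mixing, kernel ridge regression, minimax rate, number of local machines.
\end{IEEEkeywords}

\section{Introduction}

Large collections of time series, such as sensor readings, prices and clinical records, are often held by several parties who cannot pool them. Distributed kernel ridge regression (DKRR) \cite{ZDW,LGZ} is a simple way to learn from such data. Each of $m$ local machines runs kernel ridge regression (KRR) on its share of the $N$ samples, and a global machine averages the results. A theory of this method has to answer two questions.

$\bullet$ Accuracy: What is the best learning rate for a given strength of dependence?

$\bullet$ Scalability: How many local machines can be used before DKRR loses this rate?

Sun and Lin \cite{SL} studied both questions for strong mixing sequences. Let $r$ and $s$ be the usual regularity and capacity exponents, recalled in Section \ref{sec:main}. Their main result \cite[Theorem 3 and Corollary 3]{SL} gives the rate $N^{-r/(2r+s)+\varepsilon}$ for mixing coefficients $\alpha_j=O(j^{-\gamma_1})$, provided that
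\begin{equation}\label{SLcond}
2r+s\ge2,\qquad \gamma_1>2+\frac{1-s}{(2r+s)\varepsilon},\qquad m\le N^{\frac{2r+s-2}{4r+2s}}.
\end{equation}
They conjectured that the first condition is unnecessary for KRR. We answer both questions with matching upper and lower bounds, and confirm this conjecture for KRR and DKRR.

\subsection{Challenges for analysis}

For independent samples the noise is centered conditionally on all inputs, so it adds no bias to a local estimator. For dependent samples it can be correlated with the inputs at other times, and averaging does not remove the resulting bias. The analogous effect in autoregression is classical \cite{MP}.

For KRR, the leading part of this bias comes from a product $\Delta\xi$. Here $\Delta$ is the normalized fluctuation of the empirical covariance operator and $\xi$ is that of the empirical gradient. Estimating the two factors separately by Hilbert space covariance inequalities loses a power of the effective dimension, so the product must be treated as a whole. When mixing is slow, rare long stretches of dependence also make its second moment too large to be useful. Finally, lower bounds borrowed from independent samples cannot detect any of these effects.

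\subsection{Related work}

For independent samples, KRR attains the minimax rate $N^{-r/(2r+s)}$ \cite{CD}. Following \cite{ZDW,LGZ}, it was shown in \cite{LC,LWZ} that DKRR keeps this rate in expectation for $m$ up to $N^{(2r+s-1)/(2r+s)}$, apart from logarithmic factors. The smaller range $m\lesssim N^{(2r+s-1)/(4r+2s)}/\log^3N$ appears in \cite[Theorem 2]{LWZ} as a sufficient condition for bounds in probability, again for independent samples. Limits on $m$ for smoothing splines with independent noise are proved in \cite{SC}.

For strong mixing samples on a single machine, the integral operator approach goes back to Sun and Wu \cite{SW}. Tong and Ng \cite{TN} obtained nearly optimal rates, with a logarithmic factor, for spectral algorithms. Blanchard and Zadorozhnyi \cite{BZ} treated these algorithms under another notion of weak dependence.

The closest work is \cite{SL}. From it we take the setting, the use of the Dehling--Philipp inequality \cite{DP}, and the observation that the linear terms of the local estimators add up to the linear term of the whole sample. Second order expansions of this kind were used for DKRR in \cite{LGZ}. We also use Rio's quantile method \cite{Rio}, its Hilbert space form \cite{MPU}, and Assouad's method \cite{Tsy}.

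\subsection{Contributions}

$\bullet$ {\it Methodology:} We prove a dimension-free tail inequality for the product of two operator-valued sums along a strong mixing sequence (Lemma \ref{lem:product}). It needs neither stationarity nor a coupling with independent variables.

$\bullet$ {\it Theory:} We find the minimax rate (Theorem \ref{thm:krr}), an error bound for DKRR (Theorem \ref{thm:upper}), and the exact order of the optimally tuned worst-case error of DKRR for all $m$ (Theorem \ref{thm:exact}, the main result).

$\bullet$ {\it Limits:} We construct stationary sequences that show the resulting restriction on $m$ to be necessary, whichever regularization parameter is used (Corollaries \ref{cor:m} and \ref{cor:table}).

Section \ref{sec:setting} describes the mixing condition and the algorithm. Section \ref{sec:main} states the results, Section \ref{sec:tools} develops the tools, and Section \ref{sec:proofs} proves the results. The lemmas are proved in the Appendix.

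\section{DKRR for Strong Mixing Sequences}\label{sec:setting}

\subsection{Strong mixing sequences}

For $\sigma$-fields $\mathcal F$ and $\mathcal F'$, let $\alpha(\mathcal F,\mathcal F')$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\mathcal F$ and $F'\in\mathcal F'$. The strong mixing coefficients of a finite or infinite sequence $(z_i)$ are the nonincreasing numbers
\[
\alpha_0=1,\qquad \alpha_j=\sup_i\alpha\big(\sigma(z_l:l\le i),\sigma(z_l:l\ge i+j)\big)\quad(j\ge1).
\]
We describe their decay by the time they take to fall below a given level.

\begin{definition}
A \emph{mixing profile} is a continuous nonincreasing function $\tau:(0,1]\to[2,\infty)$ such that, for some $\gamma>1$ and $c_\tau\ge1$,
\begin{equation}\label{profile}
\tau(u/t)\le c_\tau t^{1/\gamma}\tau(u)\qquad(0<u\le1\le t).
\end{equation}
A sequence \emph{obeys} $\tau$ if $\alpha_j\le u$ whenever $j\ge\tau(u)$.
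\end{definition}

{\it Example 1 (Finite dependence):} A sequence obeys $\tau\equiv j_0\ge2$ if and only if $\alpha_j=0$ for $j\ge j_0$.

{\it Example 2 (Geometric mixing):} Let $b_0,c_0,\gamma_0>0$. The bound $\alpha_j\le c_0\exp(-b_0j^{\gamma_0})$ for $j\ge2$ corresponds to $\tau(u)=\max\{2,(b_0^{-1}\log_+(c_0/u))^{1/\gamma_0}\}$. Here \eqref{profile} holds for every $\gamma$.

{\it Example 3 (Algebraic mixing):} Let $c_1>0$ and $\gamma_1>1$. The bound $\alpha_j\le c_1j^{-\gamma_1}$ for $j\ge2$ corresponds to $\tau(u)=\max\{2,(c_1/u)^{1/\gamma_1}\}$. Here \eqref{profile} holds with $\gamma=\gamma_1$.

\subsection{The DKRR estimator}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, scaled so that $K(x,x)\le1$. Write $(\HK,\|\cdot\|_K)$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. The data $D$ consist of $N$ samples $z_i=(x_i,y_i)$, partitioned into $D_1,\dots,D_m$. For $\lambda>0$, KRR on a data set $S$ and DKRR are defined by
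\[
f_{S,\lambda}=\arg\min_{f\in\HK}\Big\{\frac1{|S|}\sum_{(x,y)\in S}(f(x)-y)^2+\lambda\|f\|_K^2\Big\},
\qquad
\fbar=\sum_{k=1}^m\frac{|D_k|}{N}f_{D_k,\lambda}.
\]

\section{Main Results}\label{sec:main}

\subsection{Setup and assumptions}

We use the five assumptions of \cite{SL}, with the mixing rate expressed through a profile $\tau$.

{\it Assumption 1:} All samples have the same distribution $\rho$.

{\it Assumption 2:} Each $D_k$ obeys $\tau$, and so does $D$ in a suitable order.

{\it Assumption 3:} $|y|\le M$ almost surely.

Let $f_\rho(x)=E[y|x]$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and let $L_Kf=\int K_xf(x)\,d\rho_X$.

{\it Assumption 4:} $\mathcal N(\lambda):=\Tr((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$ for all $\lambda>0$, where $0<s\le1$ and $C_0\ge1$.

{\it Assumption 5:} $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$, where $1/2\le r\le1$.

Here $M,R>0$. As usual, Assumption 5 identifies $f_\rho$ with an element of $\HK$. The notation $\lesssim$, $\gtrsim$, $\asymp$ hides constants that depend only on $r,s,M,R,C_0$ and $\tau$, unless stated otherwise.

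Let $\mathcal M_N$ be the class of all pairs consisting of a kernel as above and a law of $(z_1,\dots,z_N)$ that obeys $\tau$ and satisfies Assumptions 1 and 3--5. The kernel is known to the learner. Lower bounds over $\mathcal M_N$ thus describe what the assumptions can guarantee; a particular kernel or process may behave better.

Two functions of $\lambda\in(0,1]$ govern the results:
\begin{equation}\label{VW}
V(\lambda)=\lambda^{-s}\tau(\lambda^{1-s}),\qquad
W(\lambda)^2=\frac1\lambda\int_0^{\lambda^{1-s}}\tau(u\vee\lambda)^2\,du
=\int_0^{\lambda^{-s}}\tau(\lambda(v\vee1))^2\,dv,
\end{equation}
where $\vee$ denotes the maximum. Both $V$ and $W$ are continuous, nonincreasing and at least $2$. The first will measure the variance and the second the local bias. Define $\lambda_N,\mu_n\in(0,1]$ by
\begin{equation}\label{critical}
V(\lambda_N)=N\lambda_N^{2r},\qquad W(\mu_n)=n\mu_n^{r+1/2}.
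\end{equation}
These equations have unique solutions when $N\ge\tau(1)$ and $n\ge\tau(1)$, respectively. Otherwise we set $\lambda_N=1$ or $\mu_n=1$.

\subsection{Optimal learning rates for KRR}

The first theorem provides the baseline against which DKRR is measured.

\begin{theorem}\label{thm:krr}
For all $N\ge1$, with the infimum taken over all estimators,
\[
\inf_{f_D}\sup_{\mathcal M_N}E\|f_D-f_\rho\|_\rho\asymp
\sup_{\mathcal M_N}E\|f_{D,\lambda_N}-f_\rho\|_\rho\asymp\lambda_N^r.
\]
The same holds in the norm $\|\cdot\|_K$ with the rate $\lambda_N^{r-1/2}$.
\end{theorem}

In particular, the rate $N^{-r/(2r+s)}$ of independent samples is attainable over $\mathcal M_N$ if and only if $s=1$ or $\tau$ is bounded.

\subsection{Optimal learning rates for DKRR}

We begin with an error bound that allows blocks of different sizes.

\begin{theorem}\label{thm:upper}
Let Assumptions 1--5 hold and let $\eta>0$. If $0<\lambda\le1$ and $|D_k|\lambda\ge\eta W(\lambda)$ for every $k$, then
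\begin{equation}\label{upper}
\max\big\{E\|\fbar-f_\rho\|_\rho,\ \sqrt\lambda\,E\|\fbar-f_\rho\|_K\big\}
\lesssim\lambda^r+\sqrt{\frac{V(\lambda)}N}+\frac{mW(\lambda)}{N\sqrt\lambda},
\end{equation}
with a constant that also depends on $\eta$.
\end{theorem}

Our main theorem shows that the best choice of $\lambda$ in \eqref{upper} gives the true order of the error for every $m$.

\begin{theorem}\label{thm:exact}
Let $m,n\ge1$ and $N=mn$, and let $D_1,\dots,D_m$ be the consecutive blocks of length $n$. Put $\Lambda=\max\{\lambda_N,\mu_n\}$. Then
\[
\inf_{\lambda>0}\sup_{\mathcal M_N}E\|\fbar-f_\rho\|_\rho\asymp\Lambda^r,
\qquad
\inf_{\lambda>0}\sup_{\mathcal M_N}E\|\fbar-f_\rho\|_K\asymp\Lambda^{r-1/2}.
\]
Both orders are attained at $\lambda=\Lambda$. The lower bounds hold already for strictly stationary sequences.
\end{theorem}

\begin{corollary}\label{cor:m}
In the setting of Theorem \ref{thm:exact}, let $N\to\infty$ and $m=m(N)$. DKRR with some choice of $\lambda=\lambda(N)$ attains the minimax rate $\lambda_N^r$ over $\mathcal M_N$ if and only if $m=O(m^*)$, where
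\[
m^*=\lambda_N^{1/2-r}\,\frac{V(\lambda_N)}{W(\lambda_N)}.
\]
\end{corollary}

\begin{corollary}\label{cor:table}
Put $\bar s=s+(1-s)/\gamma_1$. Put $\tilde N=N/(\log N)^{1/\gamma_0}$ if $s<1$, and $\tilde N=N$ if $s=1$. In Examples 1--3, the minimax rate and the maximal number of machines have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Dependence & Minimax rate $\lambda_N^r$ & Maximal number $m^*$\\
\midrule
finite & $N^{-r/(2r+s)}$ & $N^{(2r+s-1)/(4r+2s)}$\\
geometric & $\tilde N^{-r/(2r+s)}$ & $\tilde N^{(2r+s-1)/(4r+2s)}$\\
algebraic, $\gamma_1>2$ & $N^{-r/(2r+\bar s)}$ & $N^{(2r+s-1)/(4r+2\bar s)}$\\
algebraic, $\gamma_1=2$ & $N^{-r/(2r+\bar s)}$ & $N^{(2r+s-1)/(4r+2\bar s)}/\sqrt{\log N}$\\
algebraic, $1<\gamma_1<2$ & $N^{-r/(2r+\bar s)}$ & $N^{(2r-1+2s-2s/\gamma_1)/(4r+2\bar s)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

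These results improve each part of \eqref{SLcond}. No condition on $2r+s$ is needed, and every $\gamma_1>1$ is allowed. The exact loss in the rate exponent is $r(1-s)/(\gamma_1(2r+s)(2r+\bar s))$, which is less than half of any $\varepsilon$ permitted by \eqref{SLcond}. The exponent of $m$ is strictly larger whenever \eqref{SLcond} holds. Indeed, then $a=2r+s\ge2$ and $\bar s\le s+1/2$, and we have $(a-1)/(2a+1)>(a-2)/(2a)$. For example, when $s=1$ and $\gamma_1>2$, the number of machines grows from $1$ to $N^{1/4}$ at $r=1/2$, and from $N^{1/6}$ to $N^{1/3}$ at $r=1$.

The results also separate dependent from independent data. For $\tau\equiv2$, Theorem \ref{thm:exact} reads
\[
\inf_{\lambda>0}\sup_{\mathcal M_N}E\|\fbar-f_\rho\|_\rho\asymp N^{-\frac r{2r+s}}+\Big(\frac mN\Big)^{\frac{2r}{2r+s+1}}.
\]
So $1$-dependence leaves the minimax rate unchanged, but it reduces the number of machines to the square root of the order $N^{(2r+s-1)/(2r+s)}$ in \cite{LC,LWZ}. We do not treat nonsummable mixing coefficients or data-driven choices of $\lambda$.

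\section{Step-stones for Analysis}\label{sec:tools}

Condition \eqref{profile} becomes weaker as $\gamma$ decreases. In this section, in the proof of Theorem \ref{thm:upper} and in the Appendix, we therefore take $1<\gamma<2$. We put $\beta=(3+\gamma)/4$, so that $1<\beta<(1+\gamma)/2<\gamma$. For $\lambda\in(0,1]$ we abbreviate
\[
p=\lambda^{1-s},\qquad V=V(\lambda),\qquad W=W(\lambda),\qquad a_j=\min\{p,\alpha_j\}.
\]
For random elements of a separable Hilbert space, write $\Cov(X,Y)=E\langle X,Y\rangle-\langle EX,EY\rangle$ and $\Var X=\Cov(X,X)$. Let $Q_X(u)=\inf\{t\ge0:P(\|X\|>t)\le u\}$, so that $\int_0^1Q_X^2=E\|X\|^2$. The following inequalities are known: the first is \cite[Lemma 2.2]{DP} and the second is the quantile form from \cite{Rio,MPU}.

\begin{lemma}\label{lem:cov}
If $X,Y$ are bounded and $\alpha(\sigma(X),\sigma(Y))\le\alpha\le1$, then
\[
|\Cov(X,Y)|\le15\alpha\|X\|_\infty\|Y\|_\infty,\qquad
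|\Cov(X,Y)|\le15\int_0^\alpha Q_X(u)Q_Y(u)\,du.
\]
\end{lemma}

\subsection{Products of strong mixing sums}

Let $z_1,\dots,z_n$ have the common law $\rho$ and obey $\tau$.

\begin{lemma}\label{lem:sums}
The following estimates hold.

(a) $\sum_{j\ge0}\min\{v,\alpha_j\}\lesssim v\tau(v)$ for $0<v\le1$. In particular, $\sum_{j\ge0}a_j\lesssim\lambda V$.

(b) $\tau(\lambda)\le W\lesssim V$ and $\max\{\lambda V,(\lambda V)^2\}\le\lambda W^2$.

(c) $\alpha_j=a_j\lesssim\lambda(W/j)^\gamma$ for $j\ge\tau(\lambda)$.

(d) For integers $\ell\ge1$, $\sum_{j=0}^\ell(j+1)a_j\lesssim\lambda(W^2+W^\gamma\ell^{2-\gamma})$ and $a_\ell\lesssim\lambda((W/\ell)^2+(W/\ell)^\gamma)$.
\end{lemma}

Let $B(z)$ be a Hilbert--Schmidt operator from a fixed separable Hilbert space into $\HK$. Vectors in $\HK$ count as operators from $\mathbb R$. Call $B$ \emph{admissible} if, under $\rho$,
\[
EB=0,\qquad\|B\|_{HS}\le1,\qquad E\|B\|_{HS}^2\le p,\qquad\|E[BB^*]\|\le\lambda.
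\]
Write $B_i=B(z_i)$, $B_\cI=\sum_{i\in\cI}B_i$ and $[n]=\{1,\dots,n\}$. In the next two lemmas, $A$ and $B$ are admissible and $A(z)$ is self-adjoint on $\HK$. The choice $B=A$ is allowed.

\begin{lemma}\label{lem:moments}
Let $\cI\subset[n]$ be an interval with at most $\ell$ elements, and let $\cP\subset\cI\times\cI$. Then

(a) $E\|B_\cI\|_{HS}^2\lesssim\ell\lambda V$;

(b) $\|E[B_\cI B_\cI^*]\|_{HS}\lesssim\ell\lambda W$ and $\|\sum_{(i,j)\in\cP}E[A_iB_j]\|_{HS}\lesssim\ell\lambda W$;

(c) $E\|B_\cI\|_{HS}^4\lesssim\lambda W^\gamma\ell^{4-\gamma}$ if $\ell\ge W$.
\end{lemma}

The next lemma is our main tool. Part (a) above would only bound the product by $n\lambda V$, and the lemma replaces $V$ by $W$.

\begin{lemma}\label{lem:product}
Let $\Theta=W(n\lambda+W)$. For all $t\ge1$,
\[
P\big(\|A_{[n]}B_{[n]}\|_{HS}>t\Theta\big)\lesssim t^{-(1+\gamma)/2}.
\]
Consequently, $\big(E\|A_{[n]}B_{[n]}\|_{HS}^\beta\big)^{1/\beta}\lesssim\Theta$.
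\end{lemma}

\subsection{Integral operator estimates}

Put $L_\lambda=L_K+\lambda I$ and $f_\lambda=L_\lambda^{-1}L_Kf_\rho$. Since $\|L_K\|\le1$, Assumption 5 and spectral calculus give
\begin{equation}\label{approx}
\|f_\lambda-f_\rho\|_\rho\le R\lambda^r,\qquad\|f_\lambda-f_\rho\|_K\le R\lambda^{r-1/2},\qquad\|f_\lambda\|_\infty\le\|f_\lambda\|_K\le R.
\end{equation}
Let $\phi_x=L_\lambda^{-1/2}K_x$ and $\zeta(z)=(y-f_\lambda(x))\phi_x$. For a data set $S$, define
\[
L_{K,S}=\frac1{|S|}\sum_{z\in S}K_x\otimes K_x,\qquad
\Delta_S=L_\lambda^{-1/2}(L_{K,S}-L_K)L_\lambda^{-1/2},\qquad
\xi_S=\frac1{|S|}\sum_{z\in S}(\zeta(z)-E\zeta).
\]
Then $L_{K,S}+\lambda I=L_\lambda^{1/2}(I+\Delta_S)L_\lambda^{1/2}$, and hence $\cQ_S:=\|(I+\Delta_S)^{-1}\|\le2/\lambda$. In the next two lemmas, $S$ is a sequence of $n$ samples that obeys $\tau$ and satisfies Assumptions 1 and 3--5.

\begin{lemma}\label{lem:diff}
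With $\epsilon=W/(n\lambda)$,
\[
E\|\xi_S\|_K^2\lesssim\frac Vn,\qquad
E\|\Delta_S\|^2\lesssim\epsilon(1+\epsilon),\qquad
\big(E\|\Delta_S\xi_S\|_K^\beta\big)^{1/\beta}\lesssim\sqrt\lambda\,\epsilon(1+\epsilon).
\]
\end{lemma}

\begin{lemma}\label{lem:inverse}
If $n\lambda\ge\eta W$ and $q\ge1$ is an integer, then $P(\cQ_S>t)\lesssim t^{-q}+\lambda^2$ for all $t>0$. The constant also depends on $\eta$ and $q$.
\end{lemma}

\subsection{Error decomposition for DKRR}

\begin{proposition}\label{prop:dec}
Let $\mathcal R_S=(I+\Delta_S)^{-1}\Delta_S\xi_S$. Under Assumptions 1, 3 and 5, $\|\mathcal R_S\|_K\lesssim\lambda^{-1/2}$ almost surely, and
\[
\max\big\{\|\fbar-f_\rho\|_\rho,\ \sqrt\lambda\|\fbar-f_\rho\|_K\big\}
\le R\lambda^r+\|\xi_D\|_K+\sum_{k=1}^m\frac{|D_k|}N\|\mathcal R_{D_k}\|_K.
\]
\end{proposition}

\begin{proof}
We have $E[(y-f_\lambda(x))K_x]=L_K(f_\rho-f_\lambda)=\lambda f_\lambda$. The normal equation of KRR therefore gives $(L_{K,S}+\lambda I)(f_{S,\lambda}-f_\lambda)=L_\lambda^{1/2}\xi_S$, that is,
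\begin{equation}\label{local}
L_\lambda^{1/2}(f_{S,\lambda}-f_\lambda)=(I+\Delta_S)^{-1}\xi_S=\xi_S-\mathcal R_S.
\end{equation}
Comparing the KRR objective with its value at $0$ shows that $\|f_{S,\lambda}\|_K\le M\lambda^{-1/2}$. Also $\|\xi_S\|_K\le2(M+R)\lambda^{-1/2}$, so \eqref{local} gives the bound on $\mathcal R_S$. Now average \eqref{local} over the machines and use $\sum_k|D_k|\xi_{D_k}=N\xi_D$. The claim follows from \eqref{approx} and the identity $\|L_\lambda^{1/2}f\|_K^2=\|f\|_\rho^2+\lambda\|f\|_K^2$.
\end{proof}

\subsection{Window sequences for lower bounds}\label{sec:windows}

Fix $\mu\in(0,1]$ and set
\[
d=\lfloor\mu^{-s}\rfloor,\qquad\nu=\mu/16,\qquad h_k=\lfloor\tau(k\mu)/2\rfloor\quad(1\le k\le d).
\]
Then $d\nu\le1/16$ and $\tau(k\mu)/4\le h_k\le\tau(k\mu)/2$. Let $\mathcal X=\{0,\dots,d\}$ and $K(x,x')=\mathbf 1\{x=x'\ne0\}$. The space $\HK$ consists of the functions that vanish at $0$, and $\|f\|_K^2=\sum_{k=1}^df(k)^2$.

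To each $(t,k)\in\mathbb Z\times[d]$ attach the \emph{window} $\{t,\dots,t+2h_k-1\}$ of \emph{color} $k$. Declare it \emph{open} with probability $\nu/(2h_k)$, and give it a random \emph{label} whose law depends only on $k$. All these choices are independent. An open window \emph{owns} the time $i$ if it is the only open window containing $i$.

If $i$ has no owner, put $z_i=(0,0)$. Otherwise let $z_i$ be a prescribed function of the owner's color $k$, its label, and the position of $i$ in it, with $x_i\in\{0,k\}$. We call $(z_i)$ a \emph{window sequence at scale $\mu$}.

\begin{lemma}\label{lem:window}
A window sequence is strictly stationary, obeys $\tau$, and satisfies Assumption 4. Given that a window is open, it owns any fixed one of its points with probability at least $15/16$. The probability $\pi_k$ that a fixed time has an owner of color $k$ lies in $[15\nu/16,\nu]$.
\end{lemma}

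\section{Proofs}\label{sec:proofs}

We start with Theorem \ref{thm:upper}, since the other upper bounds follow from it.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $S=D_k$ and $n=|D_k|$. Put $\beta'=\beta/(\beta-1)$, fix an integer $q>\beta'$, and let $t_0=\lambda^{-2/q}$. By Lemma \ref{lem:inverse}, $P(\cQ_S>t)\lesssim t^{-q}$ for $t\le t_0$. Hence
\[
E\big[\cQ_S^{\beta'}\mathbf 1\{\cQ_S\le t_0\}\big]\lesssim1,\qquad P(\cQ_S>t_0)\lesssim\lambda^2.
\]
On $\{\cQ_S\le t_0\}$ we use $\|\mathcal R_S\|_K\le\cQ_S\|\Delta_S\xi_S\|_K$, H\"older's inequality, and Lemma \ref{lem:diff} with $\epsilon\le1/\eta$. On the complement we use $\|\mathcal R_S\|_K\lesssim\lambda^{-1/2}$. This gives
\[
E\|\mathcal R_{D_k}\|_K\lesssim\frac{W}{|D_k|\sqrt\lambda}+\lambda^{3/2}.
\]
Lemma \ref{lem:diff} applied to $D$ gives $E\|\xi_D\|_K\lesssim\sqrt{V/N}$. Since $\lambda^{3/2}\le\lambda^r$, Proposition \ref{prop:dec} yields \eqref{upper}.
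\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krr}]
{\it Upper bound.} If $\lambda_N=1$, use $\|f_{D,1}-f_\rho\|_K\le M+R$. Otherwise Lemma \ref{lem:sums}(b) gives
\[
W(\lambda_N)\lesssim V(\lambda_N)=N\lambda_N^{2r}\le N\lambda_N^{r+1/2}\le N\lambda_N.
\]
So Theorem \ref{thm:upper} applies with $m=1$, and each term in \eqref{upper} is $\lesssim\lambda_N^r$.

{\it Lower bound.} We use Assouad's method. Take $\mu=\lambda_N$ in Section \ref{sec:windows} and let $\delta=c\mu^{r-1/2}d^{-1/2}$, where $0<c\le M/2$ is a small constant. For $\omega\in\{-1,1\}^d$, give the windows of color $k$ labels in $\{-M,M\}$ with mean $\omega_k\delta$. At an owned time, let $z_i$ be the pair (color, label) of the owner. Then $f_\rho(k)=\omega_k\delta$ and $\rho_X(k)=\pi_k\ge\mu/32$, so
\[
\|h_\rho\|_\rho^2=\sum_k\pi_k^{1-2r}\delta^2\le32c^2.
\]
For small $c$, Lemma \ref{lem:window} shows that all these laws belong to $\mathcal M_N$.

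Reveal to the learner all open windows that meet $[N]$, together with their labels. This information determines $D$. Changing the sign of $\omega_k$ affects only the labels of color $k$, each of which contributes $O(\delta^2)$ to the Kullback--Leibler divergence. The expected number of these labels is at most $(N+2h_k)\nu/(2h_k)$. Since $dh_k\ge V(\mu)/8\ge N\mu^{2r}/8$, the divergence is
\[
\lesssim\delta^2\Big(\frac{N\mu}{h_k}+1\Big)\le9c^2.
\]
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Thus, for uniformly random $\omega$ and any estimator, $P(\omega_kf_D(k)\le0)\ge1/4$ for every $k$. Therefore
\[
E\Big(\sum_{k=1}^d|f_D(k)-f_\rho(k)|^2\Big)^{1/2}\ge d^{-1/2}\sum_{k=1}^dE|f_D(k)-f_\rho(k)|\ge\frac c4\mu^{r-1/2}.
\]
This is the bound in $\|\cdot\|_K$. The bound in $\|\cdot\|_\rho$ follows from $\pi_k\ge\mu/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
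If $\Lambda=1$, the upper bounds follow from $\|\overline f_{D,1}-f_\rho\|_K\le M+R$. Otherwise monotonicity gives $V(\Lambda)\le N\Lambda^{2r}$ and $W(\Lambda)\le n\Lambda^{r+1/2}\le n\Lambda$, and Theorem \ref{thm:upper} gives the upper bounds.

For the lower bounds, fix $\lambda>0$ and write $\mu=\mu_n$. By Theorem \ref{thm:krr}, it suffices to find a stationary member of $\mathcal M_N$ on which the two errors are $\gtrsim\mu^r$ and $\gtrsim\mu^{r-1/2}$. For a stationary sequence $E\fbar=Ef_{D_1,\lambda}$. By Jensen's inequality, it is enough to bound the norms of $Ef_{D_1,\lambda}-f_\rho$ from below. For the kernel $\mathbf 1\{x=x'\ne0\}$ and $k\ne0$,
\begin{equation}\label{ratio}
f_{D_1,\lambda}(k)=\frac{\sum_{i=1}^ny_i\mathbf 1\{x_i=k\}}{n\lambda+\sum_{i=1}^n\mathbf 1\{x_i=k\}}.
\end{equation}
Let $n_0=2^{r+1/2}W(1/2)$, which is a constant.

{\it Case 1: $\lambda\ge\mu$ or $n\le n_0$.} Take independent noiseless samples on $\mathcal X=\{0,1\}$, with
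\[
P(x=1)=\theta:=\mu/(2n_0),\qquad f_\rho(0)=0,\qquad f_\rho(1)=\min\{M,R\}\theta^{r-1/2}.
\]
This law belongs to $\mathcal M_N$. By \eqref{ratio},
\[
Ef_{D_1,\lambda}(1)\le f_\rho(1)\min\{\theta/\lambda,n\theta\}\le f_\rho(1)/2.
\]
So the bias is $\gtrsim\mu^{r-1/2}$ in $\|\cdot\|_K$ and $\gtrsim\mu^r$ in $\|\cdot\|_\rho$.

{\it Case 2: $\lambda<\mu$ and $n>n_0$.} Now $\mu<1/2$, and $\mu$ solves its equation in \eqref{critical}. We use a window sequence at scale $\mu$. Its window lengths satisfy
\begin{equation}\label{short}
2h_k\le\tau(\mu)\le W(\mu)=n\mu^{r+1/2}\le n\mu\le n/2.
\end{equation}
Choose the labels uniformly from $\{\text{left},\text{right},\text{both}\}$. A window of color $k$ with the label ``both'' assigns $(k,-M)$ to all times it owns. With the label ``left'' or ``right'', it assigns $(k,M)$ to the owned times in that half and $(0,0)$ to the owned times in the other half. Each owned time thus receives $(k,-M)$, $(k,M)$ and $(0,0)$ with equal probability. Hence $f_\rho=0$, $\rho_X(k)=2\pi_k/3\ge\mu/32$, and the law belongs to $\mathcal M_N$.

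Split the numerator of \eqref{ratio} according to the owning window, and fix one window of color $k$. Let $u_1$ and $u_2$ be the numbers of times in $[n]$ that it owns in its two halves. Let $Y$ be $n\lambda$ plus the number of $i\in[n]$ with $x_i=k$ that are owned by other windows. The label of the fixed window is independent of $(u_1,u_2,Y)$. Averaged over this label, the window's contribution to \eqref{ratio} is
\begin{equation}\label{concave}
\frac M3\Big(\frac{u_1}{u_1+Y}+\frac{u_2}{u_2+Y}-\frac{u_1+u_2}{u_1+u_2+Y}\Big)\ge\frac{2M}3\,\frac{u_1u_2}{(u_1+u_2+Y)^2}\ge0.
\end{equation}
We may therefore discard the windows that are not contained in $[n]$. By \eqref{short}, at least $n/2$ windows of color $k$ remain.

Condition on one of them being open. Then $E[2h_k-u_1-u_2]\le h_k/8$ by Lemma \ref{lem:window}, and $EY\le n\lambda+n\nu\le2n\mu$. By Markov's inequality, with conditional probability at least $1/2$ we have $u_1,u_2\ge h_k/2$ and $Y\le8n\mu$. On this event $u_1+u_2+Y\le9n\mu$ by \eqref{short}. Now \eqref{concave} gives
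\[
Ef_{D_1,\lambda}(k)\gtrsim n\cdot\frac\nu{h_k}\cdot\frac{h_k^2}{(n\mu)^2}\gtrsim\frac{\tau(k\mu)}{n\mu}.
\]
The last integral in \eqref{VW} shows that $W(\mu)^2\le2\sum_{k=1}^d\tau(k\mu)^2$. Hence
\[
\|Ef_{D_1,\lambda}\|_K\gtrsim\frac{W(\mu)}{n\mu}=\mu^{r-1/2}.
\]
Since $\rho_X(k)\ge\mu/32$, we also get $\|Ef_{D_1,\lambda}\|_\rho\gtrsim\mu^r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:m}]
Let $\Psi(\mu)=W(\mu)\mu^{-r-1/2}$, a decreasing function. For large $N$ we have $\Psi(\lambda_N)=N/m^*$ and $\Psi(\mu_n)\asymp n$, so $m/m^*\asymp\Psi(\lambda_N)/\Psi(\mu_n)$. For $t\ge1$, \eqref{profile} and the inequality $u\vee(\mu/t)\ge(u\vee\mu)/t$ give $W(\mu/t)\le c_\tau t^{3/2}W(\mu)$. Thus
\[
t\le\Psi(\mu/t)/\Psi(\mu)\le c_\tau t^3.
\]
It follows that $m=O(m^*)$ if and only if $\mu_n=O(\lambda_N)$. Theorem \ref{thm:exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:table}]
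In the three examples, $V(\lambda)$ has the orders $\lambda^{-s}$, $\lambda^{-s}(1+(1-s)\log(1/\lambda))^{1/\gamma_0}$ and $\lambda^{-\bar s}$. Solving \eqref{critical} gives the rates.

In the first three rows, \eqref{profile} holds with some $\gamma>2$, so $\int_0^p\tau^2\lesssim p\tau(p)^2$. Hence $W(\lambda)\asymp\lambda^{s/2}V(\lambda)$ and $m^*\asymp\lambda_N^{-(2r+s-1)/2}$. For $\gamma_1=2$, direct integration gives $W(\lambda)^2\asymp\lambda^{-1}\log(e/\lambda)$. For $1<\gamma_1<2$ it gives $W(\lambda)\asymp\lambda^{-1/\gamma_1}$. Inserting these into the definition of $m^*$ yields the last two rows.
\end{proof}

\section*{Appendix: Proofs of Lemmas \ref{lem:cov}--\ref{lem:window}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
We deduce the second inequality from the cited first one. Write $X=\int_0^\infty X^{(t)}dt$ with $X^{(t)}=X\|X\|^{-1}\mathbf 1\{\|X\|>t\}$, and likewise for $Y$. The first inequality and the trivial bound give
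\[
|\Cov(X^{(t)},Y^{(v)})|\le15\min\{\alpha,P(\|X\|>t),P(\|Y\|>v)\}
=15\int_0^\alpha\mathbf 1\{t<Q_X(u),\ v<Q_Y(u)\}\,du.
\]
Now integrate over $t$ and $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
(a) If $\alpha_j>u$, then $j<\tau(u)$, and there are at most $2\tau(u)$ such integers $j\ge0$. So the sum is at most $2\int_0^v\tau$, which is $\lesssim v\tau(v)$ by \eqref{profile}.

(b) Since $\lambda\le p$, \eqref{VW} gives $W\ge\tau(\lambda)$ and $\lambda W^2\ge p\tau(p)^2$. The second claim follows because $\lambda V=p\tau(p)$ and $p\le1\le\tau(p)$. Moreover, $W^2\le\tau(\lambda)\lambda^{-1}\int_0^p\tau\lesssim\tau(\lambda)V$, and $\tau(\lambda)\le c_\tau(p/\lambda)\tau(p)=c_\tau V$.

(c) Here $\alpha_j\le\lambda\le p$, so $\alpha_j=a_j$, and the bound is clear for $j\le c_\tau\tau(\lambda)$. For larger $j$, put $t=(j/(c_\tau\tau(\lambda)))^\gamma$. Then $\tau(\lambda/t)\le j$, and so $\alpha_j\le\lambda/t\lesssim\lambda(W/j)^\gamma$.

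(d) Counting as in (a),
\[
\sum_{0\le j<\tau(\lambda)}(j+1)a_j=\int_0^p\sum_{0\le j<\tau(\lambda)}(j+1)\mathbf 1\{\alpha_j>u\}\,du\le4\int_0^p\tau(u\vee\lambda)^2du=4\lambda W^2.
\]
By (c) and $\gamma<2$, the remaining terms contribute $\lesssim\lambda W^\gamma\ell^{2-\gamma}$. The bound on $a_\ell$ follows because $(a_j)$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
(a) Lemma \ref{lem:cov} and the Cauchy--Schwarz inequality give $|E\langle B_i,B_j\rangle_{HS}|\le15a_{|i-j|}$. Apply Lemma \ref{lem:sums}(a).

(b) Test against a fixed operator $U$ with $\|U\|_{HS}=1$. We have
\[
\langle U,B_iB_j^*\rangle_{HS}=\langle B_i^*U,B_j^*\rangle_{HS},\qquad
\langle U,A_iB_j\rangle_{HS}=\langle A_iU,B_j\rangle_{HS}.
\]
Both have the form $\langle X(z_i),Y(z_j)\rangle$, where $X$ and $Y$ are centered and bounded by $1$ in norm, $E\|X\|^2\le\lambda$, and $E\|Y\|^2\le p$. For example, $E\|B^*U\|_{HS}^2=\Tr(U^*E[BB^*]U)\le\lambda$. By Lemma \ref{lem:cov},
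\[
\sum_{i,j\in\cI}|E\langle X(z_i),Y(z_j)\rangle|\le30\ell\sum_{g\ge0}\int_0^{\alpha_g}Q_XQ_Y.
\]
The lags $g\ge\tau(\lambda)$ contribute at most $\sum_g\min\{\lambda,\alpha_g\}\lesssim\lambda\tau(\lambda)\le\lambda W$ to the last sum. The other lags contribute at most
\[
2\int_0^1\tau(u\vee\lambda)Q_XQ_Y\,du\le2\sqrt\lambda\Big(\int_0^1\tau(u\vee\lambda)^2Q_Y^2\,du\Big)^{1/2}.
\]
The weight $\tau(u\vee\lambda)^2$ is nonincreasing, $0\le Q_Y^2\le1$, and $\int_0^1Q_Y^2\le p$. So the last integral is at most $\int_0^p\tau(u\vee\lambda)^2du=\lambda W^2$. This proves (b).

(c) We use a classical counting argument, cf.\ \cite[Chapter 2]{Rio}. Expand the fourth power into terms $E[\langle B_i,B_j\rangle\langle B_k,B_l\rangle]$. Sort the indices as $i_1\le i_2\le i_3\le i_4$, and put $g=\max\{i_2-i_1,i_4-i_3\}$. Each term is at most $p$ in absolute value. If $g\ge1$, the term is the covariance of the centered variable $B_{i_1}$ or $B_{i_4}$ with a function of the other three variables. That function has norm at most $1$ and lies at distance $g$. So every term is at most $15a_g$ in absolute value. At most $2(g+1)\ell^2$ sorted quadruples have a given $g$. Hence
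\[
E\|B_\cI\|_{HS}^4\lesssim\ell^2\sum_{g=0}^\ell(g+1)a_g,
\]
and Lemma \ref{lem:sums}(d) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
All norms and inner products in this proof are Hilbert--Schmidt. Put $\ell_0=\sqrt{t\Theta}$, so that $\ell_0\ge\sqrt t\,W\ge W$.

{\it Step 1: Dyadic decomposition.} For $\ell=1,2,4,\dots$, let
\[
\cP_\ell=\{(i,j)\in[n]^2:|\lceil i/\ell\rceil-\lceil j/\ell\rceil|\le1\}.
\]
These sets increase with $\ell$ and equal $[n]^2$ once $\ell\ge n$. From now on $\ell$ ranges over the powers of two with $\ell\le n$. At scale $\ell$ there are at most $2n/\ell$ nonempty \emph{blocks} $\cI_b=\{i\in[n]:\lceil i/\ell\rceil=b\}$. The set $\cP_{2\ell}\setminus\cP_\ell$ is a disjoint union of \emph{cells} $\cI_b\times\cI_{b'}$ with $2\le|b-b'|\le3$. Each row $b$ contains at most four cells, and the two blocks of a cell are at distance at least $\ell$.

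Define the truncation level
\[
T_\ell=\ell^2\quad(\ell\le\ell_0),\qquad T_\ell=\ell_0^{2-\beta}\ell^\beta\quad(\ell>\ell_0).
\]
For a block $\cI$ at scale $\ell$, put $\bar B_\cI=B_\cI\mathbf 1\{\|B_\cI\|^2\le T_\ell\}$, and define $\bar A_\cI$ in the same way. For $\ell\le\ell_0$ the truncation has no effect. Set
\[
Z_0=\sum_{(i,j)\in\cP_1}A_iB_j,\qquad
Z_\ell=\sum_{\text{cells }\cI\times\cJ\text{ at scale }\ell}\bar A_\cI\bar B_\cJ,\qquad
Z=Z_0+\sum_\ell Z_\ell.
\]
Then $Z=A_{[n]}B_{[n]}$ unless some block is truncated. For $\ell>\ell_0$ we have $T_\ell\ge\ell_0\ell$. Lemma \ref{lem:moments}(c) and $\gamma>1$ therefore give
\begin{equation}\label{trunc}
P(Z\ne A_{[n]}B_{[n]})\lesssim\sum_{\ell>\ell_0}\frac n\ell\,\frac{\lambda W^\gamma\ell^{4-\gamma}}{\ell_0^2\ell^2}\lesssim n\lambda W^\gamma\ell_0^{-1-\gamma}.
\end{equation}

{\it Step 2: The mean.} The part $Z_0+\sum_{\ell\le\ell_0}Z_\ell$ is the sum of $A_iB_j$ over a subset of $[n]^2$. By Lemma \ref{lem:moments}(b), its mean has norm $\lesssim n\lambda W$.

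Consider a cell at scale $\ell>\ell_0$. Since $EB_\cJ=0$, Lemma \ref{lem:moments}(a) gives
\[
\|E\bar B_\cJ\|\le T_\ell^{-1/2}E\|B_\cJ\|^2\lesssim T_\ell^{-1/2}\ell\lambda V,
\]
and the same bound holds for $\bar A_\cI$. Apply Lemma \ref{lem:cov} to $\bar A_\cI U$ and $\bar B_\cJ$ for each $U$ with $\|U\|=1$. With Lemma \ref{lem:sums}(b),(c), this gives
\[
\|E[\bar A_\cI\bar B_\cJ]\|\le\|E\bar A_\cI\|\,\|E\bar B_\cJ\|+15\alpha_\ell T_\ell\lesssim\frac{\ell^2\lambda W^2}{T_\ell}+\lambda W^\gamma\ell^{-\gamma}T_\ell.
\]
Multiply by the number $O(n/\ell)$ of cells and sum over $\ell>\ell_0$. Because $1<\beta<\gamma$, both series decay geometrically, and their sum is $\lesssim n\lambda(W^2\ell_0^{-1}+W^\gamma\ell_0^{1-\gamma})$. Since $\ell_0\ge W$, we obtain
\begin{equation}\label{mean}
\|EZ\|\lesssim n\lambda W.
\end{equation}

{\it Step 3: The variance.} Let $G=\bar A_\cI\bar B_\cJ$ be the term of a cell at scale $\ell$. Then $\|G\|\le T_\ell$ and $\|G\|^2=\langle\bar A_\cI^2,\bar B_\cJ\bar B_\cJ^*\rangle$. Truncation decreases the positive operators $A_\cI^2$ and $B_\cJ B_\cJ^*$. So Lemmas \ref{lem:cov} and \ref{lem:moments}(b) give
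\begin{equation}\label{cell}
E\|G\|^2\le\big\langle E[A_\cI^2],E[B_\cJ B_\cJ^*]\big\rangle+15\alpha_\ell T_\ell^2\lesssim(\ell\lambda W)^2+\alpha_\ell T_\ell^2.
\end{equation}
If two cells at scale $\ell$ lie in rows $b$ and $b+7+g$ with $g\ge1$, then $g$ full blocks separate their samples. Their terms therefore satisfy
\begin{equation}\label{cells}
|\Cov(G,G')|\lesssim\alpha_{g\ell}T_\ell^2.
\end{equation}
In \eqref{cell} and \eqref{cells} we may replace each $\alpha_j$ by $a_j$ in the final bound. For $\ell>\ell_0$ this is Lemma \ref{lem:sums}(c). For $\ell\le\ell_0$ it follows from $E\|G\|^2\le\ell^2E\|B_\cJ\|^2\le pT_\ell^2$ and the Cauchy--Schwarz inequality.

For cells whose rows differ by at most $7$, we use \eqref{cell} and the Cauchy--Schwarz inequality. With Lemma \ref{lem:sums}(d), we get
\[
\Var Z_\ell\lesssim\frac n\ell\Big((\ell\lambda W)^2+T_\ell^2\sum_{g\ge1}a_{g\ell}\Big)
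\lesssim n\ell\lambda^2W^2+
\begin{cases}
n\lambda(W^2\ell+W^\gamma\ell^{3-\gamma}),&\ell\le\ell_0,\\
n\lambda W^\gamma\ell_0^{4-2\beta}\ell^{2\beta-1-\gamma},&\ell>\ell_0.
\end{cases}
\]
The last term grows geometrically up to $\ell_0$ and decays geometrically afterwards, because $2\beta<1+\gamma$. Since $\ell\le n$ and $W\le\ell_0$,
\[
\sum_\ell\sqrt{\Var Z_\ell}\lesssim n\lambda W+\big(n\lambda W^\gamma\ell_0^{3-\gamma}\big)^{1/2}.
\]
Each term of $Z_0$ involves only adjacent samples, has norm at most $1$, and has second moment at most $p$. Hence
\[
\Var Z_0\lesssim n\sum_{j\ge0}a_j\lesssim n\lambda W^2\le n\lambda W^\gamma\ell_0^{3-\gamma}.
\]
Together with \eqref{mean} and the triangle inequality in $L^2$, this proves
\begin{equation}\label{second}
E\|Z\|^2\lesssim\Theta^2+n\lambda W^\gamma\ell_0^{3-\gamma}.
\end{equation}

{\it Step 4: Conclusion.} Recall that $t\Theta=\ell_0^2$ and $n\lambda W\le\Theta$. By \eqref{trunc}, \eqref{second} and Markov's inequality,
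\[
P(\|A_{[n]}B_{[n]}\|>t\Theta)\lesssim t^{-2}+n\lambda W^\gamma\ell_0^{-1-\gamma}
\le t^{-2}+t^{-1}(W/\ell_0)^{\gamma-1}\le2t^{-(1+\gamma)/2}.
\]
The moment bound follows by integration, since $\beta<(1+\gamma)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diff}]
Write $\Phi=\phi_x\otimes\phi_x$. We have $\|\phi_x\|_K^2\le1/\lambda$, $E\Phi\preceq I$ and $E\|\phi_x\|_K^2=\mathcal N(\lambda)\le C_0p/\lambda$. Also $\Phi^2\preceq\Phi/\lambda$ and $\zeta\otimes\zeta\preceq(M+R)^2\Phi$. Centering decreases second moments in the operator order. So, with $c^{-1}=2\sqrt{C_0}\max\{1,M+R\}$, the functions
\[
A=c\lambda(\Phi-E\Phi),\qquad B=c\sqrt\lambda(\zeta-E\zeta)
\]
are admissible. Moreover, $\Delta_S=A_{[n]}/(cn\lambda)$ and $\xi_S=B_{[n]}/(cn\sqrt\lambda)$. The first claim is Lemma \ref{lem:moments}(a). The other two follow from Lemma \ref{lem:product} for the pairs $(A,A)$ and $(A,B)$, since $\|\Delta_S\|^2\le\|\Delta_S^2\|_{HS}$ and $\Theta=(n\lambda)^2\epsilon(1+\epsilon)$.
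\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
If $n<4qW$, then $\lambda>\eta/(4q)$, so $\cQ_S\le8q/\eta$ and the claim is trivial. Otherwise $n'=\lfloor n/(2q)\rfloor\ge n/(4q)\ge W$. Choose $q$ runs $S_1,\dots,S_q$ of $n'$ consecutive samples each, separated by gaps of length $n'$.

Fix $v\in[1,1/\lambda]$. Let $F_l$ be the event that $\Delta_{S_l}$, formed with $v\lambda$ in place of $\lambda$, has norm greater than $1/2$. Since $W$ is nonincreasing, $W(v\lambda)/(n'v\lambda)\le4q/(\eta v)$. Lemma \ref{lem:diff} therefore gives $P(F_l)\lesssim1/v$. If some $F_l$ does not occur, then
\[
L_{K,S}+\lambda I\succeq\frac{L_{K,S_l}+v\lambda I}{4qv}\succeq\frac{L_K+v\lambda I}{8qv}\succeq\frac{L_\lambda}{8qv},
\]
and so $\cQ_S\le8qv$. Applying the definition of $\alpha_{n'}$ repeatedly, we find
\[
P(\cQ_S>8qv)\le P\Big(\bigcap_{l=1}^qF_l\Big)\le\prod_{l=1}^qP(F_l)+q\alpha_{n'}\lesssim v^{-q}+\lambda^2.
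\]
Here we used Lemma \ref{lem:sums}(c), which gives $\alpha_{n'}\lesssim\lambda W/n'\lesssim\lambda^2$. This proves the claim for $8q\le t\le8q/\lambda$. For smaller $t$ it is trivial, and for larger $t$ the probability is zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
The construction is invariant under time shifts, so the sequence is strictly stationary. The expected number of open windows of color $k$ that contain a given time is $\nu$. Given that one window is open, a fixed point of it thus lies in another open window with probability at most $d\nu\le1/16$. This proves the claims on ownership and on $\pi_k$.

The eigenvalues of $L_K$ on $\HK$ are $\rho_X(k)\le\nu$, $1\le k\le d$. Hence, for all $t>0$,
\[
\mathcal N(t)\le d\nu/(\nu+t)\le d(\nu/t)^s\le t^{-s}.
\]

It remains to bound $\alpha_j$. Let $F\in\sigma(z_i:i\le0)$ and $G\in\sigma(z_i:i\ge j)$. Let $G'$ be the event $G$ evaluated after closing all windows that start at a time $\le0$. Then $G'$ is independent of $F$, and $\mathbf 1_G=\mathbf 1_{G'}$ unless an open window contains both $0$ and $j$. Thus
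\[
|P(F\cap G)-P(F)P(G)|=\big|E[(\mathbf 1_F-P(F))(\mathbf 1_G-\mathbf 1_{G'})]\big|\le\nu\,\#\{k:2h_k>j\}.
\]
If $j\ge\tau(u)$, then $2h_k>j$ forces $\tau(k\mu)>\tau(u)$, and hence $k<u/\mu$. So $\alpha_j\le\nu u/\mu\le u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} G. Blanchard and O. Zadorozhnyi, ``Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods,'' \emph{Bernoulli}, vol. 25, 2019. arXiv:1712.01934.

\bibitem{CD} A. Caponnetto and E. De Vito, ``Optimal rates for the regularized least-squares algorithm,'' \emph{Found. Comput. Math.}, vol. 7, pp. 331--368, 2007.

\bibitem{DP} H. Dehling and W. Philipp, ``Almost sure invariance principles for weakly dependent vector-valued random variables,'' \emph{Ann. Probab.}, vol. 10, pp. 689--701, 1982.

\bibitem{LC} J. Lin and V. Cevher, ``Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020. arXiv:1801.07226.

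\bibitem{LGZ} S.-B. Lin, X. Guo and D.-X. Zhou, ``Distributed learning with regularized least squares,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.

\bibitem{LWZ} S.-B. Lin, D. Wang and D.-X. Zhou, ``Distributed kernel ridge regression with communications,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020. arXiv:2003.12210.

\bibitem{MP} F. H. C. Marriott and J. A. Pope, ``Bias in the estimation of autocorrelations,'' \emph{Biometrika}, vol. 41, pp. 390--402, 1954.

\bibitem{MPU} F. Merlev\`ede, M. Peligrad and S. Utev, ``Sharp conditions for the CLT of linear processes in a Hilbert space,'' \emph{J. Theoret. Probab.}, vol. 10, pp. 681--693, 1997.

\bibitem{Rio} E. Rio, \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.

\bibitem{SC} Z. Shang and G. Cheng, ``Computational limits of a distributed algorithm for smoothing spline,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.

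\bibitem{SW} H. Sun and Q. Wu, ``Regularized least square regression with dependent samples,'' \emph{Adv. Comput. Math.}, vol. 32, pp. 175--189, 2010.

\bibitem{SL} Z. Sun and S.-B. Lin, ``Distributed learning with dependent samples,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 9, pp. 6003--6020, 2022. arXiv:2002.03757.

\bibitem{TN} H. Tong and M. Ng, ``Spectral algorithms for learning with dependent observations,'' \emph{J. Comput. Appl. Math.}, vol. 437, art. 115437, 2024.

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZDW} Y. Zhang, J. Duchi and M. Wainwright, ``Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates,'' \emph{J. Mach. Learn. Res.}, vol. 16, pp. 3299--3340, 2015.

\end{thebibliography}

\end{document}
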